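# A note on the solvability of generalised linear complementarity problems

Claude

*Autonomous unpublished manuscript*

Let $S$ be a pointed, closed, convex cone in $R^n$ with polar cone $S^*$, and let $A$ be an $n\times n$ matrix. We consider the system

$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0 .$$

A theorem of Karamardian, and of Parida and Sahoo, says that this system is solvable for every $q$ if it has only the zero solution both for $q=0$ and for some $q$ with $-q\in\operatorname{int}S^*$. This note gives a short proof. We write down a continuous map of $R^n$ that vanishes outside a ball. It has a fixed point by Brouwer's theorem, and a multiple of that point solves the system.

## 1. Introduction

The data of a generalised linear complementarity problem are a real $n\times n$ matrix $A$, a vector $q\in R^n$ and a closed, convex cone $S\subset R^n$. One seeks $z$ with

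$$z\in S,\qquad Az-q\in S^*,\qquad \langle Az-q,z\rangle=0 . \tag{1.1}$$

Parida and Sahoo [7, Theorem 4.2] proved that (1.1) is solvable for every $q$ when $S$ is pointed, $A$ is a $J$-matrix, and there is a $p\in\operatorname{int}S^*$ such that (1.1) has only the zero solution for $q=-p$. Karamardian [3] had earlier obtained the corresponding theorem for continuous, positively homogeneous maps.

The proof in [7] adds a variable and forms a compact section of the cone $S\times R_+$. It solves a variational inequality on that section by the Hartman–Stampacchia theorem, and then recovers complementarity from a Kuhn–Tucker theorem for cone domains. The usual modern proof uses topological degree; see Gowda [2, Proposition 2.1, Theorems 3.1 and 5.1], who treats polynomial maps on the orthant. There one bounds the zeros of a homotopy by a normalisation and subsequence argument, computes a local degree for $q=-p$, and transfers it to arbitrary $q$ by homotopy invariance. A related approach, due to Eaves [1], rests on Browder's theorem on connected sets of fixed points.

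The proof below applies Brouwer's theorem once, on a ball, to an explicit map. It needs no variational inequality, multiplier rule, degree or homotopy, and no a priori bound on solutions. Some form of Brouwer's theorem is unavoidable, as Remark 4.3 shows.

Three of the ingredients are old.

- Complementarity is expressed as a fixed point equation for the projection onto $S$; see Moreau [6] and Eaves [1].
- A variable multiple of $p$ is added to the map, as in Lemke [4] and Eaves [1].
- The vector $q$ is multiplied by a variable factor that is divided out at the end, as in [7]. Our closing case distinction also parallels the one there.

The simplification, which we have not found in earlier work, is to prescribe the multiple of $p$ as a quadratic penalty in $\|z\|$. The projection then vanishes for large $z$. Consequently the cone need not be truncated, and no multiplier has to be found.

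## 2. Notations and definitions

We write $\langle x,y\rangle$ and $\|x\|$ for the euclidean inner product and norm. The letter $S$ denotes a nonempty, closed, convex cone in $R^n$. It is *pointed* if $S\cap(-S)=\{0\}$. Its *polar*, with the sign convention of [7], is

$$S^*=\{w\in R^n:\langle w,y\rangle\ge0\text{ for all }y\in S\}.$$

By $\operatorname{int}S^*$ we mean the interior of $S^*$ in $R^n$. Since the unit vectors of $S$ form a compact set, this agrees with the description in [7]: $p\in\operatorname{int}S^*$ exactly when $\langle p,y\rangle>0$ for all $0\ne y\in S$.

A pair $(z,w)$ is *complementary* if $z\in S$, $w\in S^*$ and $\langle w,z\rangle=0$. It remains so when either member is multiplied by a positive number. Thus (1.1) says that $(z,Az-q)$ is complementary.

Following [7], we call $A$ a *$J$-matrix* if $z=0$ is the only $z\in S$ with $Az\in S^*$ and $\langle Az,z\rangle\le0$.

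Finally, $P(x)$ denotes the point of $S$ nearest to $x$. It exists and is unique because $S$ is closed and convex.

## 3. Preliminary results

The following properties of $P$ are standard [6]. We prove them for completeness.

**LEMMA 3.1.** *For every closed, convex cone $S$ and every $x\in R^n$:*

*(a) the pair $(P(x),P(x)-x)$ is complementary;*

*(b) $P(x)=0$ if $-x\in S^*$;*

*(c) $P$ is continuous.*

Proof. Put $z=P(x)$ and $w=z-x$.

*(a)* For $y\in S$, the function $\|z+sy-x\|^2$ of $s\ge0$ is least at $s=0$, so $\langle w,y\rangle\ge0$. The function $\|sz-x\|^2$ of $s\ge0$ is least at $s=1$, so $\langle w,z\rangle=0$.

*(b)* By (a), $\|z\|^2=\langle x,z\rangle$, which is at most $0$ when $-x\in S^*$.

*(c)* If $z',w'$ correspond to another point $x'$, then (a) gives

$$\langle x-x',z-z'\rangle=\|z-z'\|^2+\langle w,z'\rangle+\langle w',z\rangle\ge\|z-z'\|^2 .$$

Hence $\|z-z'\|\le\|x-x'\|$. ∎

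We quote one theorem.

**THEOREM 3.2** (Brouwer). *Every continuous map of a closed ball in $R^n$ into itself has a fixed point.*

## 4. Solvability of the complementarity problem

The next statement is [7, Theorem 4.2], with the same hypotheses and conclusion.

**THEOREM 4.1.** *Suppose that $S\subset R^n$ is a pointed, closed, convex cone and that $A$ is a $J$-matrix. Suppose also that, for some $p\in\operatorname{int}S^*$, no $z\neq0$ makes $(z,Az+p)$ complementary. Then (1.1) is solvable for every $q\in R^n$.*

Proof. Define continuous maps $F,T:R^n\to R^n$ by

$$F(z)=\begin{cases}Az-(1-\|z\|^2)\,q, & \|z\|\le1,\\[2pt] Az+(\|z\|^2-1)\,p, & \|z\|\ge1,\end{cases}\qquad\quad T(z)=P\bigl(z-F(z)\bigr).$$

As $\|z\|\to\infty$, the vector $(F(z)-z)/\|z\|^2$ tends to $p\in\operatorname{int}S^*$. So outside some ball we have $F(z)-z\in S^*$, and there $T(z)=0$ by Lemma 3.1(b). Hence $T$ is bounded. Theorem 3.2, applied to a closed ball containing the range of $T$, gives a point $z=T(z)$.

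By Lemma 3.1(a) with $x=z-F(z)$, the pair $(z,F(z))$ is complementary.

If $\|z\|=1$, this pair is $(z,Az)$, which is impossible because $A$ is a $J$-matrix.

If $\|z\|>1$, division by $\|z\|^2-1$ gives a complementary pair $(y,Ay+p)$ with $y\ne0$, contrary to hypothesis.

Therefore $\|z\|<1$, and division by $1-\|z\|^2$ shows that $z/(1-\|z\|^2)$ solves (1.1). ∎

The two remarks that follow are not used in the proof.

**REMARK 4.2.** The same argument gives the nonlinear theorem of Karamardian [3]. Let $M:S\to R^n$ be continuous, with $M(\lambda z)=\lambda^kM(z)$ for all $\lambda>0$, where $k>0$. Let $p\in\operatorname{int}S^*$, and suppose that neither $(z,M(z))$ nor $(z,M(z)+p)$ is complementary for any $z\ne0$.

Define $F$ and $T$ on $S$ as above, with $M(z)$ in place of $Az$ and $\|z\|^{k+1}$ in place of $\|z\|^2$. Since $\|M(z)\|\le c\|z\|^k$ for some $c$, the map $T$ again vanishes outside a ball. Thus $T\circ P$ has a fixed point $z$, which lies in $S$ and so is fixed by $T$. The cases $\|z\|=1$ and $\|z\|>1$ are excluded as before, the latter by taking $y=z/(\|z\|^{k+1}-1)^{1/k}$. Then $y=z/(1-\|z\|^{k+1})^{1/k}$ makes $(y,M(y)-q)$ complementary.

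**REMARK 4.3.** Any proof of Theorem 4.1 also yields Brouwer's theorem. The following deduction adapts an idea of McLennan and Tourky [5], who obtain fixed points from equilibria of imitation games.

Let $f$ map the closed unit ball $B\subset R^m$ continuously into itself. Put $g(x)=(x,f(x),\|x\|^2,1)\in R^{2m+2}$. Let $S$ consist of the nonnegative multiples of points in the convex hull of $g(B)$. This hull is compact and its points have last coordinate $1$, so $S$ is a pointed, closed, convex cone. Set

$$A(u,v,s,\tau)=(-2v,\,0,\,\tau,\,3\tau),\qquad p=q=(0,0,0,1)\in\operatorname{int}S^* .$$

A nonzero $z=(u,v,s,\tau)\in S$ has $\tau>0$, $s\ge0$ and $\|u\|,\|v\|\le\tau$. Hence

$$\langle Az,z\rangle=-2\langle u,v\rangle+s\tau+3\tau^2>0 ,$$

and the hypotheses of Theorem 4.1 hold.

Let $z=(u,v,s,\tau)$ solve (1.1). It is nonzero because $-q\notin S^*$, so it is a finite sum $\sum\lambda_i g(x_i)$ with $\lambda_i>0$ and $x_i\in B$. The function

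$$h(x)=\langle Az-q,g(x)\rangle=\tau\|x-v/\tau\|^2+\text{constant}$$

is nonnegative on $B$, and $\sum\lambda_ih(x_i)=0$. Each $x_i$ therefore minimises $h$ on $B$. As $v/\tau\in B$, this forces $x_i=v/\tau$. Finally $v=\sum\lambda_if(x_i)=\tau f(v/\tau)$, so $v/\tau$ is a fixed point of $f$.
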